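# The Price of Limited Heterogeneity in User-Level Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of heterogeneity when learning a class of $K$ hypotheses with bounded loss under user-level $(\varepsilon,\delta)$-differential privacy. Each of $n$ users draws $m$ samples from a distribution within total variation distance $\Delta$ of a target. Once $m\ge(\log K)^{2+\beta}/\Delta^2$, for any fixed $\beta>0$, the minimax excess risk is
$$\min\Big\{1,\ \Delta+\frac{\Delta\log K}{(n\varepsilon)^2}\Big\}$$
up to factors polylogarithmic in $n$, $m$ and $1/\delta$. The privacy cost of heterogeneity therefore decays quadratically in $n$, and about $\sqrt{\log K}/\varepsilon$ users are necessary and sufficient to reach the non-private error $O(\Delta)$. An analogous result holds for non-convex Lipschitz losses. If the users are close only in discrepancy, the privacy cost is instead of order $\Delta\log K/(n\varepsilon)$. The upper bound rests on two tools: pointwise order statistics of distributions that can be built from very few samples, and an exponential mechanism perturbed by data-dependent Poisson noise.

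## 1 Introduction

User-level differential privacy (DP) hides everything that one person contributes to a dataset. When all users sample from the same distribution, very few of them are needed. With enough samples each, $O(\log(1/\delta)/\varepsilon)$ users can learn any finite hypothesis class [2, 3, 4]. When their data are arbitrary, choosing among $K$ hypotheses takes order $\log K$ users [16, 17].

Levy et al. [1] proposed an intermediate model, *limited heterogeneity*, in which every user's distribution is within total variation (TV) distance $\Delta$ of a common one. They handle it by coupling the entire dataset with a homogeneous one, at an additive cost of $(mn+2)\Delta$. This requires $\Delta\ll 1/(mn)$, although without privacy heterogeneity costs only $O(\Delta)$. They motivate the model by its relation to the *discrepancy*, which compares only the users' expected losses.

We ask how many users it takes to reach the non-private error $O(\Delta)$, and whether it matters which of the two distances measures heterogeneity.

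Standard tools suggest an answer. The users' loss vectors agree to within $\Delta$, so the exponential mechanism [5], preceded by an outlier filter [6], has privacy cost $\Delta\log K/(n\varepsilon)$ for large $m$. We show that this is optimal for discrepancy and that TV permits a quadratically better dependence on $n\varepsilon$. The table gives the number of users needed for a small excess risk $\alpha\ge C\Delta$ when $m$ is large, omitting an additive $\log(1/\delta)/\varepsilon$ in the last two rows.

| Users' distributions | Number of users | Source |
|---|---|---|
| identical | $O(\log(1/\delta)/\varepsilon)$ | [2, 3] |
| $\Delta$-close in TV | $\tilde\Theta\big(\sqrt{\Delta\log K/\alpha}\,/\varepsilon\big)$ | Corollary 1 |
| $\Delta$-close in discrepancy | $\Theta\big(\Delta\log K/(\alpha\varepsilon)\big)$ | Theorem 6 |

In particular, an optimal algorithm cannot rely only on the agreement of the users' average losses.

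### 1.1 Our Contributions and Related Work

**Order statistics from few samples (Section 3).** If the users knew their distributions exactly, they could aggregate them point by point. Correlated sampling does this, and it underlies private aggregation in [2, 7, 8]. Together with composition, it can exploit TV closeness, but it needs each distribution to be estimated in TV. For loss vectors in $\{0,1\}^K$ that takes exponentially many samples in $K$.

We construct substitutes for the pointwise order statistics from polylogarithmically many samples (Theorem 1). The construction iterates an approximate form of the Riesz interpolation property, proved by the duality argument behind the dense model theorem [11, 12]. It yields a center for the users and a measure of mass $O(\Delta)$ that controls each user's influence (Theorem 2). The latter is a measure-valued analogue of the smooth sensitivity of the median [13].

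**Selection with Poisson noise (Section 4).** We perturb the scores of the exponential mechanism by a Poisson number of loss vectors drawn from this measure. Symmetric Poisson noise is known to hide integer shifts [14]. Our shifts are continuous, and the noise intensity is itself sensitive. A finite-difference argument handles both (Theorem 3).

**Optimal rates (Section 5).** Theorem 4 keeps, up to logarithms, the two sampling terms of the finite-class bound in [1, Section 6]. Under approximate DP, it replaces the cost $(mn+2)\Delta$ of [1, Appendix B] by $O(\Delta)$ plus a term that decays faster than $1/n$. Theorem 5 is a lower bound for every $m$. It combines Tardos' prior [15] with the padded fingerprinting codes of [18, 19].

The generic reductions from item-level to user-level privacy in [3, 4] assume identical users. The TV model also appears in learning discrete distributions from batches [9, 10], where the bounds depend on the size of the domain. To our knowledge, neither the rate for general finite classes nor the separation from discrepancy was known.

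## 2 Preliminaries

**Notation.** We assume $K\ge3$, $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$ and $\Delta\in(0,1]$, and write
$$L=\log K,\qquad N=n\varepsilon,\qquad \kappa=\log(1/\delta),\qquad\varepsilon_0=\varepsilon/100 .$$
The letters $c,C$ denote positive numerical constants. The notation $\tilde O$ hides powers of $\log(nm/\delta)$, and never powers of $L$. For a signed measure $\mu$ we write $\mu(\varphi)=\int\varphi\,d\mu$.

An algorithm $\mathsf A$ is *user-level $(\varepsilon,\delta)$-DP* if $\mathbb P(\mathsf A(\mathcal S)\in O)\le e^\varepsilon\,\mathbb P(\mathsf A(\mathcal S')\in O)+\delta$ for all events $O$ and all datasets $\mathcal S,\mathcal S'\in(\mathcal Z^m)^n$ that differ in one user. For output distributions, $Q\approx_{a}Q'$ means
$$\Big|\log\frac{Q(O)+\delta}{Q'(O)+\delta}\Big|\le a\quad\text{for all }O.$$

**Distributional assumptions.** Losses lie in $[0,1]$. We identify a sample with its loss vector $z\in[0,1]^K$ and put $\ell_\theta(z)=z_\theta$. Independently across users, user $u$ draws $m$ i.i.d. samples from $P_u$, with empirical distribution $\hat P_u$. The excess risk of $\theta$ is $P_0(\ell_\theta)-\min_{\theta'}P_0(\ell_{\theta'})$.

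**Assumption 1** (Limited heterogeneity [1]). $\max_u\|P_u-P_0\|_{\mathsf{TV}}\le\Delta$.

**Assumption 2** (Limited discrepancy). $\max_{u,\theta}|P_u(\ell_\theta)-P_0(\ell_\theta)|\le\Delta$.

Let $\mathfrak M^{\mathsf{TV}}$ and $\mathfrak M^{\mathsf{disc}}$ be the corresponding minimax expected excess risks over user-level $(\varepsilon,\delta)$-DP algorithms that know $\Delta$. Clearly $\mathfrak M^{\mathsf{TV}}\le\mathfrak M^{\mathsf{disc}}$.

For upper bounds we take $\mathcal Z=\{0,1\}^K$. This loses nothing, because independent unbiased rounding of the losses preserves expected losses, both assumptions, and privacy.

### 2.1 Uniform concentration of tests

Every $\varphi:\mathcal Z\to\mathbb R$ has a unique expansion $\sum_{A\subset[K]}\hat\varphi(A)\prod_{\theta\in A}z_\theta$. Define
$$\|\varphi\|_{(0)}=\sum_A2^{|A|}|\hat\varphi(A)|.$$
This norm is submultiplicative. Let $\mathcal B_0$ be its unit ball, and let $\|\cdot\|_{(h+1)}$ be the norm with unit ball
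$$\mathcal B_{h+1}=\operatorname{conv}\{\pm\varphi,\ \pm|\varphi|:\varphi\in\mathcal B_h\}.$$
Then $\|\varphi\|_\infty\le\|\varphi\|_{(h+1)}\le\|\varphi\|_{(h)}$ and $\|\,|\varphi|\,\|_{(h+1)}\le\|\varphi\|_{(h)}$. Also $\|1\|_{(h)}=1$ and $\|\ell_\theta\|_{(h)}\le2$.

We fix an integer $k\ge3$ and set $\gamma=C\,9^k\sqrt{\log(Knm)/m}$.

**Lemma 1.** *With probability at least $1-1/(nm)$, we have $|(\hat P_u-P_u)(\varphi)|\le\frac\gamma2\|\varphi\|_{(2k+1)}$ for all $u$ and $\varphi$.*

**Definition 1** (Approximate domination). For signed measures, $\mu\preceq_{h,\xi}\mu'$ means that $(\mu-\mu')(\varphi)\le\xi\|\varphi\|_{(h)}$ for every $\varphi\ge0$.

These relations can be chained, with tolerances adding. They remain true if $h$ decreases or $\xi$ increases.

**Definition 2** (Close users, friendly sets). Users $u,v$ are *close* if some measure $e\ge0$ with $e(1)\le4\Delta$ satisfies $\pm(\hat P_u-\hat P_v)\preceq_{2k+1,\gamma}e$. A set of users is *friendly* if every two of its members are close to a common element of $\mathcal Z^m$.

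Under Assumption 1, all users are close on the event of Lemma 1: take $e=|P_u-P_v|$.

For two members of a friendly set, adding two witnesses gives a measure $e_{uv}\ge0$ with
$$e_{uv}(1)\le8\Delta,\qquad\pm(\hat P_u-\hat P_v)\preceq_{2k+1,2\gamma}e_{uv}.\tag{1}$$
For a friendly set $T$, put
$$\hat P_T=\frac1{|T|}\sum_{u\in T}\hat P_u,\qquad E_T=\sum_{\{u,v\}\subset T}e_{uv}.$$
Whenever we choose an object indexed by a set of users, we use a fixed rule that depends only on the multiset of their samples.

## 3 Order Statistics of Distributions from Few Samples

The pointwise median of $\hat P_1,\dots,\hat P_n$ may be zero, since their supports may be disjoint. We instead look for measures that satisfy the inequalities of order statistics in the sense of Definition 1. The basic step is the following lemma. Proofs for this section are in Appendix A.

**Lemma 2** (Interpolation).

1. *Let $(a_i)$ and $(b_j)$ be nonempty families of at most $r$ signed measures each, with $a_i\preceq_{h+1,\xi}b_j$ for all $i,j$. Then some $\mu$ satisfies $a_i\preceq_{h,2r^2\xi}\mu\preceq_{h,2r^2\xi}b_j$ for all $i,j$.*
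2. *If $0\preceq_{h,\xi}\mu$, then some measure $\mu^+\ge0$ satisfies $|(\mu-\mu^+)(\varphi)|\le\xi\|\varphi\|_{(h)}$ for all $\varphi$.*

Let $w_i=\frac1{i(i+1)}$ and $\gamma_*=2\gamma(4k+4)^{4k}$.

**Theorem 1** (Interlacing order statistics). *To each friendly set $T$ of size $1\le t\le2k+1$ one can assign signed measures $M_{T,1},\dots,M_{T,t}$, depending only on the samples in $T$, such that, with $\preceq$ denoting $\preceq_{1,\gamma_*}$,*
$$\hat P_T-w_iE_T\preceq M_{T,i}\preceq\hat P_T+w_{t+1-i}E_T\qquad(1\le i\le t),\tag{2}$$
$$M_{T,i}\preceq M_{T\setminus u,i}\preceq M_{T,i+1}\qquad(u\in T,\ 1\le i<t).\tag{3}$$

By (3), changing one user moves the median within a gap determined by the other users. That gap in turn moves within a wider one. We combine the gaps with geometrically decreasing weights.

For $1\le j\le k$ and $|T|=2k+1-j$, let
$$W_T=M_{T,k+1}-M_{T,k+1-j}.$$
By (3), $0\preceq_{1,2k\gamma_*}W_T$. Let $W_T^+\ge0$ be the measure given by Lemma 2. Fix $R\ge2$. For a friendly set $U$ with $|U|\ge 2k+1$, define the *center* $F_U$ and the *spread* $\nu_U$ by averaging over subsets $T\subset U$:
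$$F_U=\operatorname*{avg}_{|T|=2k+1}M_{T,k+1},\qquad\nu_{U,j}=\operatorname*{avg}_{|T|=2k+1-j}W^+_T,\qquad\nu_U=\sum_{j=1}^kR^{1-j}\nu_{U,j}.$$

**Theorem 2** (Stability). *Suppose $n\ge12k$, and set*
$$\zeta=6k\gamma_*,\qquad\tau=384\Delta+2\zeta,\qquad\eta=\frac{6kR}n,\qquad\rho=\frac{6k}n\big(4\zeta+64k^2\Delta R^{1-k}\big).$$
*Let $U$ be friendly with $|U|\ge n/2$.*

1. *We have $\nu_U(1)\le\tau$, and $|(F_U-\hat P_U)(\ell_\theta)|\le16\Delta+\zeta$ for all $\theta$.*
2. *Let $U'=U\setminus u$ satisfy $|U'|\ge n/2$. Then $(F,\nu)=(F_U,\nu_U)$ and $(F',\nu')=(F_{U'},\nu_{U'})$ satisfy, for all $\varphi$,*
$$\nu\ge\nu'/2,\qquad\max\{|(F-F')(\varphi)|,\,|(\nu-\nu')(\varphi)|\}\le\eta\,\nu'(|\varphi|)+\rho\|\varphi\|_{(0)}.\tag{4}$$

## 4 Private Selection with Poisson Noise

Condition (4) says that, up to a small remainder, one user's influence is dominated by a small multiple of the spread. We therefore draw our noise from the spread.

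> **Algorithm 1: PoissonSelect$(F,\nu,\lambda,D)$**
>
> 1. Let $I=\{\pm1,\dots,\pm D\}$ and $s_i=i/(6D)$.
> 2. For $i\in I$ and $z\in\mathcal Z$, draw independent $Y_{i,z}\sim\mathrm{Poisson}(\lambda\nu(\{z\}))$.
> 3. Set $X_\theta=-\lambda F(\ell_\theta)+\sum_{i,z}Y_{i,z}\,s_i\,z_\theta$.
> 4. Return $\hat\theta=\theta$ with probability proportional to $e^{X_\theta}$.

**Theorem 3.** *Let $\lambda>0$, let $D\ge1$ be an integer, and let $\nu,\nu'\ge0$ have mass at most $\tau$.*

1. *The output satisfies $\mathbb E\,F(\ell_{\hat\theta})-\min_\theta F(\ell_\theta)\le4\tau+5DL/\lambda$.*
2. *If (4) holds, the output laws $Q,Q'$ on $(F,\nu)$ and $(F',\nu')$ satisfy $Q\approx_aQ'$, where*
$$a=28D\eta\sqrt{2D\lambda\tau\kappa}+\lambda\big(12\eta\tau4^{-D}+8D\rho\big).\tag{5}$$

The proof is in Appendix B. Without the Poisson noise, the privacy loss could be of order $\eta\lambda\tau$. The leading term of (5) has $\sqrt{\lambda\tau}$ in place of $\lambda\tau$. This permits $\lambda\approx N^2/\Delta$, which is the source of the quadratic rate.

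## 5 Finite Classes under Limited Heterogeneity

We first state the upper and lower bounds.

**Theorem 4** (Upper bound). *For every integer $k\ge3$, if $n\ge\max\{12k,\,C\kappa/\varepsilon\}$, then*
$$\mathfrak M^{\mathsf{TV}}\le C\Delta+C\sqrt{\frac L{nm}}+C\kappa\log^4\!N\left(\frac{k^3\,\Delta L}{N^{2-3/k}}+k^{Ck}\,\frac{L\sqrt{\log(Knm)}}{N\sqrt m}\right).$$

**Theorem 5** (Lower bound). *If $N\ge1$ and $\delta\le c/n^2$, then for every $m$,*
$$\mathfrak M^{\mathsf{TV}}\ge c\min\{1,\ \Delta+\Delta L/N^2\}.$$

**Corollary 1** (Minimax rate). *Fix $\beta\in(0,1]$. If $m\ge L^{2+\beta}/\Delta^2$, $n\ge C\kappa/\varepsilon$ and $\delta\le c/n^2$, then*
$$c\min\Big\{1,\ \Delta+\frac{\Delta\log K}{(n\varepsilon)^2}\Big\}\ \le\ \mathfrak M^{\mathsf{TV}}\ \le\ O(\Delta)+\tilde O\Big(\frac{\Delta\log K}{(n\varepsilon)^2}\Big).$$
*The factor hidden by $\tilde O$ depends on $\beta$.*

Under the weaker Assumption 2 the quadratic rate is unattainable.

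**Theorem 6** (Discrepancy). *If $n\ge C\kappa/\varepsilon$, then*
$$\mathfrak M^{\mathsf{disc}}\le C\Big(\Delta+\frac{\Delta L}N+\sqrt{\frac L{nm}}+\frac{L\sqrt{\log(Knm)}}{N\sqrt m}\Big).\tag{6}$$
*If $N\ge1$ and $\delta\le c/n^2$, then $\mathfrak M^{\mathsf{disc}}\ge c\min\{1,\Delta+\Delta L/N\}$ for every $m$.*

Covering and packing extend Corollary 1 to infinite classes.

**Corollary 2** (Non-convex Lipschitz losses). *Consider losses that are $1$-Lipschitz on the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, under Assumption 1. Suppose the conditions of Corollary 1 hold with $L=d\log(3/\Delta)$. The minimax excess risk is at most $O(\Delta)+\tilde O(\Delta d\log(3/\Delta)/N^2)$ and at least $c\min\{1,\Delta+\Delta d/N^2\}$.*

### 5.1 Upper bound: selecting from the center of a friendly set

Sections 3 and 4 give privacy on friendly sets. To obtain it on every dataset we use a version of FriendlyCore [6]. Define $a(s)=0$ for $s\le\lceil n/2\rceil$, and from there on let
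$$a(s+1)=\min\big\{1,\ a(s)+\varepsilon_0\big(\min\{a(s),1-a(s)\}+\delta\big)\big\}.$$

> **Algorithm 2: Filtered selection with base mechanism $\mathsf B$**
>
> 1. Let $\deg(u)$ be the number of users close to $u$, including $u$.
> 2. Put each $u$ in $U$ independently with probability $\max\{0,\,3\deg(u)/n-2\}$.
> 3. With probability $a(|U|)$ return $\mathsf B(U)$. Otherwise return hypothesis $1$.

**Lemma 3.** *Let $n\ge C\kappa/\varepsilon$, and let closeness be any reflexive symmetric relation on $\mathcal Z^m$. Suppose $\mathsf B(U)\approx_{\varepsilon_0}\mathsf B(U\setminus u)$ whenever $U$ is friendly and $|U\setminus u|\ge n/2$. Then Algorithm 2 is user-level $(\varepsilon,\delta)$-DP. If all users are close, it returns $\mathsf B([n])$.*

For Theorem 4 we take $\mathsf B(U)=\mathrm{PoissonSelect}(F_U,\nu_U,\lambda,D)$, with $R\approx N^{1/(k-1)}$ and $D\approx\log N$. For (6) we take the ordinary exponential mechanism. The proofs are in Appendix C.

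### 5.2 Lower bounds: contested coordinates and extreme noise

For Theorem 5, users hold binary strings of length about $\log_2K$ that agree outside a small set of contested coordinates. An algorithm cannot tell an uncontested coordinate from a contested one on which all users happen to agree. An accurate algorithm therefore correlates with the contested bits, which form a fingerprinting code.

For Theorem 6, each user sees the true losses plus independent noise, uniform on an interval of length $\Delta$. Good hypotheses are so rare that, given the data, a hypothesis is usually almost as bad as the data allow. A good output must then be one on which some user's noise is extreme, and a private algorithm rarely finds such a hypothesis. Both proofs are in Appendix D.

## Discussion

Our results identify the minimax rate for $m\ge L^{2+\beta}/\Delta^2$. For smaller $m$, Theorem 4 still applies but is not tight in general. For identical users and constant $\varepsilon$, the reduction of [4] improves $L^{3/2}$ to $L$ in the last term, and we do not know whether this can be combined with the quadratic heterogeneity term.

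Our upper bound is information-theoretic. The algorithm uses few samples, but it works with measures on $\{0,1\}^K$, and we have not shown that it can run in time polynomial in $K$.

## References

1. D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. arXiv:2102.11845.
2. B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208.
3. M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC 2023.
4. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500.
5. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
6. E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.
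7. E. Cohen, B. Cohen-Wang, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Hot PATE. arXiv:2312.02132.
8. M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
9. M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS 2018.
10. G. Kamath, M. Majid, A. Moitra, A. Mouzakis, J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.
11. O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. FOCS 2008.
12. W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. Bull. London Math. Soc., 2010.
13. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
14. N. Agarwal, P. Kairouz, Z. Liu. The Skellam mechanism for differentially private federated learning. NeurIPS 2021.
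15. G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.
16. M. Bafna, J. Ullman. The price of selection in differential privacy. COLT 2017.
17. T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
18. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
19. N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Fix $z^1,\dots,z^m$ and let $\mathcal R_h=\mathbb E\sup_{\varphi\in\mathcal B_h}|\frac1m\sum_i\sigma_i\varphi(z^i)|$, with independent uniform signs $\sigma_i$.

The ball $\mathcal B_0$ has at most $2K^j$ extreme points of degree $j$, each bounded by $2^{-j}$. The maximal inequality for finite classes gives
$$\mathcal R_0\le\sum_{j\ge0}2^{-j}\sqrt{2\log(2K^j)/m}\le C\sqrt{L/m}.$$
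By the Ledoux–Talagrand contraction inequality, composing a class with $|\cdot|$ at most doubles this complexity. Hence $\mathcal R_{h+1}\le3\mathcal R_h$.

By symmetrization, $\mathbb E\sup_{\varphi\in\mathcal B_h}|(\hat P_u-P_u)(\varphi)|\le C3^h\sqrt{L/m}$. Functions in $\mathcal B_h$ are bounded by $1$. By McDiarmid's inequality, the supremum exceeds its mean by $\sqrt{2\log(n^2m)/m}$ with probability at most $1/(n^2m)$. Take $h=2k+1$ and a union bound over $u$. ∎

### A.2 Proof of Lemma 2

**Part 1.** For functions $\varphi_i,\psi_j\ge0$, let $\Sigma=\sum_i\|\varphi_i\|_{(h)}+\sum_j\|\psi_j\|_{(h)}$. Define
$$\Gamma(g)=\inf\Big\{\sum_jb_j(\psi_j)-\sum_ia_i(\varphi_i)+2r^2\xi\,\Sigma\ :\ \varphi_i,\psi_j\ge0,\ \sum_j\psi_j-\sum_i\varphi_i=g\Big\}.$$

We claim that $\Gamma(0)\ge0$. Suppose $\sum_i\varphi_i=\sum_j\psi_j$. Let $\bar\varphi_i,\bar\psi_j$ be the partial sums, starting from $\bar\varphi_0=\bar\psi_0=0$. Let $\chi_{ij}$ be the pointwise length of $[\bar\varphi_{i-1},\bar\varphi_i]\cap[\bar\psi_{j-1},\bar\psi_j]$. Then $\chi_{ij}\ge0$, $\sum_j\chi_{ij}=\varphi_i$, $\sum_i\chi_{ij}=\psi_j$, and
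$$2\chi_{ij}=|\bar\varphi_i-\bar\psi_{j-1}|+|\bar\varphi_{i-1}-\bar\psi_j|-|\bar\varphi_i-\bar\psi_j|-|\bar\varphi_{i-1}-\bar\psi_{j-1}|.$$
Thus $\|\chi_{ij}\|_{(h+1)}\le2\Sigma$, and
$$\sum_ia_i(\varphi_i)-\sum_jb_j(\psi_j)=\sum_{i,j}(a_i-b_j)(\chi_{ij})\le2r^2\xi\,\Sigma.$$
This proves the claim.

Every $g$ has a decomposition, and decompositions of $g$ and $-g$ add to a decomposition of $0$. So $\Gamma$ is finite, and it is sublinear. By the Hahn–Banach theorem there is a linear functional $\mu\le\Gamma$, which is a signed measure on the finite set $\mathcal Z$.

For $\varphi\ge0$, the one-term decompositions of $\varphi$ and $-\varphi$ give
$$\mu(\varphi)\le b_j(\varphi)+2r^2\xi\|\varphi\|_{(h)},\qquad-\mu(\varphi)\le-a_i(\varphi)+2r^2\xi\|\varphi\|_{(h)}.$$

**Part 2.** If no such $\mu^+$ exists, the dual-norm ball of radius $\xi$ around $\mu$ is disjoint from the cone of nonnegative measures. Strict separation gives $\varphi\ge0$ with $\mu(\varphi)+\xi\|\varphi\|_{(h)}<0$. This contradicts $0\preceq_{h,\xi}\mu$. ∎

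### A.3 Proof of Theorem 1

Let $h_t=2k+2-t$, $\gamma_1=2\gamma$ and $\gamma_t=4(t+1)^2\gamma_{t-1}$. We prove (2) and (3) for sets of size $t$ with the relation $\preceq_{h_t,\gamma_t}$, by induction on $t$. This suffices because $h_t\ge1$ and $\gamma_t\le\gamma_*$.

For $t=1$, take $M_{\{u\},1}=\hat P_u$. Now let $|T|=t\ge2$ and fix $i$. The required inequalities say that $M_{T,i}$ lies between two families:

- *Lower family:* $\hat P_T-w_iE_T$ and, if $i\ge2$, all $M_{T\setminus v,i-1}$ with $v\in T$.
- *Upper family:* $\hat P_T+w_{t+1-i}E_T$ and, if $i\le t-1$, all $M_{T\setminus u,i}$ with $u\in T$.

In the rest of this proof $\preceq$ means $\preceq_{h_{t-1},\gamma_{t-1}}$. We join every lower member to every upper member by at most two such relations.

For any $v\in T$ we have $\hat P_{T\setminus v}-\hat P_T=w_{t-1}\sum_{u\in T\setminus v}(\hat P_u-\hat P_v)$. Hence (1) gives
$$\pm(\hat P_{T\setminus v}-\hat P_T)\preceq w_j(E_T-E_{T\setminus v})\qquad\text{for all }1\le j\le t-1.\tag{7}$$
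There are four cases.

(a) The inequality $\hat P_T-w_iE_T\le\hat P_T+w_{t+1-i}E_T$ holds pointwise.

(b) If $i\ge2$, then (2) for $T\setminus v$ and (7) give
$$M_{T\setminus v,i-1}\preceq\hat P_{T\setminus v}+w_{t+1-i}E_{T\setminus v}\preceq\hat P_T+w_{t+1-i}E_T.$$

(c) If $i\le t-1$, then (7) and (2) for $T\setminus u$ give
$$\hat P_T-w_iE_T\preceq\hat P_{T\setminus u}-w_iE_{T\setminus u}\preceq M_{T\setminus u,i}.$$

(d) If $2\le i\le t-1$, choose $B\subset T\setminus\{u,v\}$ of size $t-2$. Then (3) for $T\setminus v$ and for $T\setminus u$ gives
$$M_{T\setminus v,i-1}\preceq M_{B,i-1}\preceq M_{T\setminus u,i}.$$

Lemma 2 with $r=t+1$ and $\xi=2\gamma_{t-1}$ now produces $M_{T,i}$. Both families depend only on the samples in $T$. ∎

### A.4 Proof of Theorem 2

**Part 1.** If $|T|=2k+1$, then $w_{k+1}E_T(1)\le8\Delta\frac{k(2k+1)}{(k+1)(k+2)}\le16\Delta$. Apply (2) to $\ell_\theta$ and average over $T$ to obtain the bound on $F_U$.

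If $|T|=2k+1-j$, then $E_T(1)\le16k^2\Delta$. Applying (2) to the constant function gives
$$W_T^+(1)\le2w_{k+1-j}E_T(1)+(2k+2)\gamma_*\le32j^2\Delta+\zeta,\tag{8}$$
where we used $j(k+1-j)\ge k$. Since $R\ge2$ and $\sum_{j\ge1}j^22^{1-j}=12$, we get $\nu_U(1)\le\tau$.

**Part 2.** Let $A_T$ be any quantity indexed by sets of size $t\le2k+1$. Let $B$ be a uniform $(t-1)$-subset of $U'$, and let $v$ be uniform in $U'\setminus B$. Then
$$\operatorname*{avg}_{T\subset U}A_T-\operatorname*{avg}_{T\subset U'}A_T=\frac t{|U|}\,\mathbb E\big[A_{B\cup u}-A_{B\cup v}\big],\qquad\frac t{|U|}\le\frac{6k}n\le\frac12.\tag{9}$$
At least half of the $t$-subsets of $U$ avoid $u$, so $\nu_U\ge\nu_{U'}/2$.

We use the following observation. If $\pm\mu\preceq_{1,\zeta}\omega$, then
$$|\mu(\varphi)|\le\omega(|\varphi|)+2\zeta\|\varphi\|_{(0)}\qquad\text{for every }\varphi.\tag{10}$$
Indeed, the hypothesis applies to the nonnegative functions $(|\varphi|\pm\varphi)/2$, whose $(1)$-norms are at most $\|\varphi\|_{(0)}$.

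*The center.* Let $|B|=2k$. By (3), both $M_{B\cup u,k+1}$ and $M_{B\cup v,k+1}$ lie between $M_{B,k}$ and $M_{B,k+1}$. Hence
$$\pm(M_{B\cup u,k+1}-M_{B\cup v,k+1})\preceq_{1,\zeta}W_B^+.$$
By (9) and (10),
$$|(F_U-F_{U'})(\varphi)|\le\frac{6k}n\big(\nu_{U',1}(|\varphi|)+2\zeta\|\varphi\|_{(0)}\big),$$
which implies the bound in (4).

*The spread.* Let $|B|=2k-j$ with $1\le j<k$. By (3), $M_{B\cup u,k+1}\preceq M_{B,k+1}$ and $M_{B,k-j}\preceq M_{B\cup u,k+1-j}$. Thus $W_{B\cup u}\preceq_{1,2\gamma_*}W_B$.

Since $(4k+2)\gamma_*\le\zeta$, it follows that $0\le W^+_{B\cup u}\preceq_{1,\zeta}W_B^+$. The same holds for $v$. Therefore (10) applies to $\mu=W^+_{B\cup u}-W^+_{B\cup v}$ with $\omega=W_B^+$.

For $j=k$ we use (8) instead. Summing over $j$,
$$|(\nu_U-\nu_{U'})(\varphi)|\le\frac{6k}n\Big[\sum_{j<k}R^{1-j}\big(\nu_{U',j+1}(|\varphi|)+2\zeta\|\varphi\|_{(0)}\big)+2R^{1-k}(32k^2\Delta+\zeta)\|\varphi\|_{(0)}\Big].$$
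The right side is at most $\eta\,\nu_{U'}(|\varphi|)+\rho\|\varphi\|_{(0)}$. ∎

## B Proof of Theorem 3

Put $V=2D\lambda\tau$, an upper bound on the total Poisson intensity. Suppose $Z=\sum_{i,z}\sigma_{i,z}(Y_{i,z}-\mathbb EY_{i,z})$ with constants $|\sigma_{i,z}|\le1$. The inequality $e^x-1-x\le x^2$ on $[-1,1]$ gives
$$\mathbb Ee^{yZ}\le e^{Vy^2}\qquad(|y|\le1).\tag{11}$$

**Utility.** The noise $Z_\theta=\sum_{i,z}Y_{i,z}s_iz_\theta$ is centered because $I$ is symmetric. Using (11) with $y=\pm1/D$,
$$\mathbb E\max_\theta|Z_\theta|\le D\log(2K)+2\lambda\tau.$$
The entropy of the output given $X$ is at most $L$, so $\mathbb E[X_{\hat\theta}\mid X]\ge\max_\theta X_\theta-L$. The expected excess is thus at most $(L+2\,\mathbb E\max_\theta|Z_\theta|)/\lambda\le4\tau+5DL/\lambda$.

**Privacy.** Fix $O\subset[K]$. We interpolate between the two inputs and bound the derivative of the probability of $O$.

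*Step 1: the effect of one jump.* For $x\in\mathbb R^K$, let $\pi_\theta\propto e^{x_\theta}$ and define
$$\Phi(x)=\pi(O),\qquad q_x(z)=\sum_\theta\pi_\theta z_\theta,\qquad g_x(z)=\langle\nabla\Phi(x),z\rangle=\sum_{\theta\in O}\pi_\theta z_\theta-\Phi(x)q_x(z).$$
Then $|g_x|\le\Phi(x)$, $\|q_x\|_{(0)}=2$ and $\|g_x\|_{(0)}\le4\Phi(x)$. On $\mathcal Z$ we have $e^{sz_\theta}=1+(e^s-1)z_\theta$, and so
$$\Phi(x+sz)-\Phi(x)=g_x(z)\,\psi_{q_x(z)}(s),\qquad\psi_q(s)=\frac{e^s-1}{1+(e^s-1)q}.\tag{12}$$
If $|s|\le1/6$, then $|e^s-1|\le1/4$. Expanding the denominator as a geometric series and using submultiplicativity, the function of $z$ in (12) has $(0)$-norm at most $2\Phi(x)$.

*Step 2: a shift is nearly a combination of jumps.* For $q\in[0,1]$ we have $\psi_q(0)=0$ and $\psi_q'(0)=1$. The function $\psi_q$ is analytic and bounded by $2$ on the complex disc $|s|\le1/2$, where $|e^s-1|<0.65$. Cauchy's estimate gives $|\psi_q^{(2D+1)}|\le2\cdot3^{2D+1}(2D+1)!$ on $[-1/6,1/6]$.

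Differentiate at $0$ the Lagrange interpolant of $\psi_q$ on the nodes $\{0\}\cup\{s_i\}_{i\in I}$. The resulting weights $c_i$ do not depend on $q$ and satisfy
$$|c_i|=\frac{6D\,(D!)^2}{|i|\,(D-i)!\,(D+i)!}\le6D.$$
The remainder formula for the derivative at a node gives
$$\Big|1-\sum_{i\in I}c_i\psi_q(s_i)\Big|\le2\cdot3^{2D+1}\prod_{i\in I}|s_i|\le6\cdot4^{-D}.\tag{13}$$

*Step 3: interpolation.* For $r\in[0,1]$, let $(F_r,\nu_r)=(1-r)(F',\nu')+r(F,\nu)$. Then $\nu'\le2\nu_r$ and $\nu_r(1)\le\tau$. Let $X$ be the score vector for $(F_r,\nu_r)$, and put
$$p=p(r)=\mathbb E\Phi(X),\qquad g(z)=\mathbb Eg_X(z),\qquad G_i(z)=\mathbb E[\Phi(X+s_iz)-\Phi(X)].$$
By Step 1, $\|g\|_{(0)}\le4p$ and $\|G_i\|_{(0)}\le2p$. By (12) and (13),
$$|g(z)|\le6D\sum_i|G_i(z)|+6\cdot4^{-D}p.$$

For $Y\sim\mathrm{Poisson}(b)$ and bounded $f$, we have
$$\tfrac d{db}\mathbb Ef(Y)=\mathbb E[f(Y+1)-f(Y)],\qquad\mathbb E[(Y-b)f(Y)]=b\,\mathbb E[f(Y+1)-f(Y)].\tag{14}$$
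The first identity gives
$$\frac{dp}{dr}=-\lambda(F-F')(g)+\lambda\sum_i(\nu-\nu')(G_i).$$
Let $J=\lambda\sum_i\nu_r(|G_i|)$. Applying (4) to $g$ and to each $G_i$,
$$\Big|\frac{dp}{dr}\Big|\le14D\eta J+\lambda\big(12\eta\tau4^{-D}+8D\rho\big)p.\tag{15}$$

*Step 4: bounding $J$.* We show that $J\le2\sqrt{V\kappa}\,(p+\delta)$. If $V<\kappa$, this follows from $|G_i|\le2p$.

Otherwise, form $Z$ as in (11) with $\sigma_{i,z}=\operatorname{sign}G_i(z)$. The second identity in (14) gives $J=\mathbb E[\Phi(X)Z]$. With $y=\sqrt{\kappa/V}\le1$,
$$J\le2\sqrt{V\kappa}\,p+\mathbb E\big(Z-2\sqrt{V\kappa}\big)_+\le2\sqrt{V\kappa}\,p+y^{-1}e^{Vy^2-2y\sqrt{V\kappa}}=2\sqrt{V\kappa}\,p+\sqrt{V/\kappa}\;\delta.$$
The claim follows because $\kappa\ge1$.

Substituting into (15) gives $|\frac d{dr}\log(p+\delta)|\le a$. Integrating over $r$ completes the proof. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 3

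From $s=\lceil n/2\rceil$ on, each step multiplies $a(s)+\delta$ by $1+\varepsilon_0$ while $a(s)\le1/2$. Afterwards each step multiplies $1-a(s)+\delta$ by $1-\varepsilon_0$, until $a(s)$ reaches $1$. This takes $O(\kappa/\varepsilon)$ steps, so $a(n)=1$. If all users are close then $U=[n]$, which proves the last assertion.

**Removing one user.** Fix $O$. Let $H(U)$ be the probability that step 3, run on a friendly set $U$, returns an element of $O$. For $U'=U\setminus u$ we claim
$$|H(U)-H(U')|\le10\varepsilon_0\big(\min\{H(U),H(U')\}+\delta\big).\tag{16}$$
Write $a=a(|U|)$ and $a'=a(|U'|)$. If $a=0$, the claim is trivial. Otherwise $|U'|\ge n/2$. Let $q,q'$ be the probabilities of $O$ under $\mathsf B(U),\mathsf B(U')$, and let $o=\mathbf 1\{1\in O\}$. Then
$$H(U)-H(U')=a(q-q')+(a-a')(q'-o).$$
Since $a\le2a'+\delta$ and $|q-q'|\le2\varepsilon_0(q'+\delta)$, the first term has absolute value at most $4\varepsilon_0(H(U')+\delta)$. The second has absolute value at most
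$$\varepsilon_0\big(\min\{a',1-a'\}\max\{q',o\}+\delta\big)\le\varepsilon_0(H(U')+\delta).$$
Hence $|H(U)-H(U')|\le5\varepsilon_0(H(U')+\delta)$. This implies (16), as $5\varepsilon_0\le1/2$.

**Changing the dataset.** Treat the two versions of the changed user as distinct users. The two datasets give vectors of inclusion probabilities $x,x'\in[0,1]^{n+1}$ with $\|x-x'\|_1\le2+(n-1)\cdot3/n\le5$.

Every user in the support of $x$ or $x'$ is close to more than $2n/3-1\ge(n-1)/2$ of the $n-1$ shared users. The union of the supports is therefore friendly.

Let $\bar H(y)$ be the expectation of $H(U)$ under independent inclusion probabilities $y$. On the segment from $x$ to $x'$, (16) gives $|\partial_v\bar H|\le10\varepsilon_0(\bar H+\delta)$ for each $v$ in this union. So $\log(\bar H+\delta)$ changes by at most $50\varepsilon_0=\varepsilon/2$. This implies $(\varepsilon,\delta)$-DP. ∎

### C.2 Proof of the upper bound in Theorem 6

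For this proof only, call $u,v$ close if
$$\max_\theta|(\hat P_u-\hat P_v)(\ell_\theta)|\le r:=2\Delta+2\sqrt{\log(2Kn^2m)/m}.$$
By Hoeffding's inequality, all users are close with probability at least $1-1/(nm)$.

Let $\mathsf B(U)$ sample $\theta$ with probability proportional to $\exp(-\lambda\hat P_U(\ell_\theta))$, where $\lambda=n\varepsilon_0/(8r)$. Removing a user from a friendly set of size at least $n/2$ changes each $\hat P_U(\ell_\theta)$ by at most $4r/n$. So Lemma 3 applies.

By Hoeffding's lemma and the maximal inequality, $\mathbb E\max_\theta|(\hat P_{[n]}-P_0)(\ell_\theta)|\le\Delta+C\sqrt{L/(nm)}$. The risk is therefore at most $L/\lambda+2\Delta+C\sqrt{L/(nm)}+1/(nm)$, which gives (6). ∎

### C.3 Proof of Theorem 4

If $N\ge L$, then (6) already gives the result. Assume $N<L$, and set
$$R=\max\{2,N^{1/(k-1)}\},\qquad D=\lceil\log_2N\rceil.$$

**Privacy.** Choose $\lambda$ so that the right side of (5) equals $\varepsilon_0$, with $\tau,\eta,\rho$ as in Theorem 2. By Theorems 2 and 3 and Lemma 3, Algorithm 2 is user-level $(\varepsilon,\delta)$-DP.

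**Utility.** One of the two summands in (5) is at least $\varepsilon_0/2$. Hence
$$\frac1\lambda\le C\Big(\frac{\eta^2D^3\tau\kappa}{\varepsilon^2}+\frac{\eta\tau4^{-D}+D\rho}\varepsilon\Big).$$
We have $\eta/\varepsilon=6kR/N$, $4^{-D}\le N^{-2}$ and $R^{1-k}\le1/N$. Since $k\ge3$, we also have $R^2\le4N^{3/k}\le4N$. Substituting,
$$\frac1\lambda\le C\Big(\frac{k^2R^2D^3\kappa(\Delta+\zeta)}{N^2}+\frac{kD\zeta}N+\frac{k^3D\Delta}{N^2}\Big)\le Ck^3D^3\kappa\Big(\frac\Delta{N^{2-3/k}}+\frac\zeta N\Big).$$

On the event of Lemma 1 the algorithm returns $\mathsf B([n])$, and Theorem 2 gives $|(F_{[n]}-P_0)(\ell_\theta)|\le17\Delta+\zeta+\gamma$ for all $\theta$. By Theorem 3 the risk is at most
$$\frac1{nm}+2(17\Delta+\zeta+\gamma)+4\tau+\frac{5DL}\lambda\ \le\ C\Delta+Ck^3D^4\kappa\Big(\frac{\Delta L}{N^{2-3/k}}+\frac{\zeta L}N\Big).$$
Here we used $1/(nm)\le\gamma\le\zeta\le\zeta L/N$. Finally, $\zeta\le k^{Ck}\sqrt{\log(Knm)/m}$. ∎

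### C.4 Proofs of the corollaries

**Corollary 1.** The lower bound is Theorem 5. For the upper bound, note that $\sqrt{L/(nm)}\le\Delta$, and that for any $A>0$,
$$A\Delta\sqrt L/N\le\Delta+A^2\Delta L/N^2.\tag{17}$$

If $N\ge L$, use (6). Its last term is $\tilde O(\Delta\sqrt L/N)$, and (17) finishes the proof.

If $N<L$, use Theorem 4 with $k=\max\{3,\lfloor c\beta\log N/\log\log N\rfloor\}$. For small enough $c$ we have
$$n\ge12k,\qquad k^{Ck}=O(N^{\beta/2})=O(L^{\beta/2}),\qquad N^{3/k}\le(\log N)^{O(1/\beta)}.$$
The last two terms of Theorem 4 are then $\tilde O(\Delta L/N^2)$ and $\tilde O(\Delta\sqrt L/N)$, and (17) applies again. ∎

**Corollary 2.** For a $1$-Lipschitz loss $f$, the loss $(f(\theta;z)-f(0;z)+1)/2$ lies in $[0,1]$. Restrict it to a $\Delta$-net of size at most $(3/\Delta)^d$ and apply Corollary 1.

For the lower bound, choose points $\theta_1,\dots,\theta_K$ in the ball, with $K=2^d$ and pairwise distances at least $1/2$. For $z\in[0,1]^K$, set
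$$f(\theta;z)=-\sum_i(1-z_i)\big(\tfrac14-\|\theta-\theta_i\|_2\big)_+ .$$
The summands are nonzero on disjoint balls, so $f$ is $1$-Lipschitz. The excess risk of $\theta$ is at least a quarter of the finite-class excess risk of the index of its nearest $\theta_i$. Apply Theorem 5. ∎

## D Proofs of the Lower Bounds

### D.1 Two common steps

**The term $\Delta$.** Give every user the point mass at the zero loss vector. Let $P_0$ put mass $1-\Delta$ there, and mass $\Delta$ on a vector equal to $0$ at one uniformly random coordinate and $1$ elsewhere. Both assumptions hold and the data are uninformative. Hence
$$\mathfrak M^{\mathsf{disc}}\ge\mathfrak M^{\mathsf{TV}}\ge\Delta/2.\tag{18}$$

**Blocks.** Split the users into $b\le2N$ blocks of size at most $\lceil1/\varepsilon\rceil$, and give all users in a block the same distribution. By group privacy, the output is $(2,\delta')$-DP with respect to changing one block's distribution, where $\delta'=15\delta/\varepsilon$. This holds for every $m$. The assumption on $\delta$ ensures $b^2\delta'\le60n^2\delta\le10^{-4}$. Below, $u$ indexes blocks.

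### D.2 Proof of Theorem 5

Let $d=\lfloor\log_2K\rfloor$ and index the hypotheses by $\{0,1\}^d$, adding duplicates if necessary. Put $r=\max\{\Delta,36000\,b^2/d\}$. If $r>1$, then $L=O(N^2)$ and (18) suffices. Otherwise set
$$w=\Delta/r,\qquad q=r/10,\qquad d_0=qd\ge3600\,b^2.$$

**The instance.** For $x\in\{0,1\}^d$, define $Q_x$ as follows. With probability $1-w$ it gives the zero loss vector. Otherwise it picks a uniform $j\in[d]$ and gives the losses $\mathbf 1\{\theta_j\ne x_j\}$. Then $\|Q_x-Q_y\|_{\mathsf{TV}}=w\|x-y\|_1/d$, and the excess risk of $\theta$ under $Q_x$ is $w\|\theta-x\|_1/d$.

Draw $x_0$ uniformly, and declare each coordinate *contested* independently with probability $q$.

- If $j$ is uncontested, let $x_{uj}=x_{0j}$ for all $u$.
- If $j$ is contested, draw $t_j$ uniformly from $[0,\pi/2]$, put $p_j=\sin^2t_j$, and draw the $x_{uj}$ independently from $\mathrm{Bernoulli}(p_j)$.

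The target is $Q_{x_0}$, and block $u$ has distribution $Q_{x_u}$. Assumption 1 holds if at most $rd$ coordinates are contested. By Markov's inequality, this has probability at least $9/10$.

Suppose some private algorithm has risk at most $w/10$ on every instance satisfying Assumption 1. On our random instance its output then satisfies $\mathbb E\|\hat\theta-x_0\|_1\le d/5$.

**Accuracy forces correlation.** Let $f_j(t)=\mathbb E[\hat\theta_j\mid j\text{ contested},\,t_j=t]$. At $t=0$ and $t=\pi/2$, the data have the same law as when $j$ is uncontested with $x_{0j}=0$ and $x_{0j}=1$, respectively. Thus
$$\mathbb P(\hat\theta_j\ne x_{0j})\ge\tfrac{1-q}2\big(1-f_j(\pi/2)+f_j(0)\big).$$
Since $q\le1/10$, we obtain $\sum_j\big(f_j(\pi/2)-f_j(0)\big)\ge d/2$.

Let $\sigma_{uj}=2(x_{uj}-p_j)/\sqrt{p_j(1-p_j)}$ for contested $j$, and $\sigma_{uj}=0$ otherwise. For contested $j$, this is the derivative in $t_j$ of the log-likelihood of $x_{uj}$. It has conditional mean $0$ and variance $4$. With $T_u=\sum_j\hat\theta_j\sigma_{uj}$,
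$$\sum_u\mathbb ET_u=\frac{2q}\pi\sum_j\int_0^{\pi/2}f_j'(t)\,dt\ge\frac{d_0}\pi.\tag{19}$$

**Privacy limits correlation.** Condition on $x_0$, the contested set and the $t_j$. Let $\hat\theta'$ be the output when $x_u$ is replaced by a conditionally independent copy, and put $T_u'=\sum_j\hat\theta'_j\sigma_{uj}$.

Conditional independence gives $\mathbb E(T_u')^2\le4d_0$. The Cauchy–Schwarz inequality over the contested coordinates gives $\mathbb ET_u^2\le4(d_0+d_0^2)\le8d_0^2$.

Privacy gives $\mathbb P(T_u>y)\le e^2\,\mathbb P(T_u'>y)+\delta'$ for all $y$. Integrating up to $y_0=d_0\sqrt{8/\delta'}$,
$$\mathbb ET_u\le e^2\,\mathbb E|T_u'|+\delta'y_0+\frac{\mathbb ET_u^2}{y_0}\le15\sqrt{d_0}+6d_0\sqrt{\delta'}.$$
With (19), this yields $d_0/\pi\le15b\sqrt{d_0}+0.06\,d_0$, so $\sqrt{d_0}<60b$. This contradicts $d_0\ge3600\,b^2$.

Hence $\mathfrak M^{\mathsf{TV}}\ge w/10=\frac1{10}\min\{1,\Delta d/(36000\,b^2)\}$. Together with (18), this proves the theorem. ∎

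### D.3 Proof of the lower bound in Theorem 6

By monotonicity in $\Delta$, we may assume $\Delta\le1/2$. Put $\alpha=250b/\Delta$ and $w=\min\{1/2,L/\alpha\}$.

**The instance.** Draw $y_1,\dots,y_K$ independently with density proportional to $e^{-\alpha y}$ on $[0,w]$. Let $x_{u\theta}=y_\theta+\xi_{u\theta}$, where the $\xi_{u\theta}$ are independent and uniform on $[0,\Delta]$. The target is the point mass at the loss vector $1-y$, and block $u$ has the point mass at $1-x_u$. Assumption 2 holds, and the excess risk is $\max_\theta y_\theta-y_{\hat\theta}$.

**The output is poor.** Given all the $x_u$, the output is independent of $y$. Each $y_\theta$ then has density proportional to $e^{-\alpha y}$ on an interval with left endpoint $\max\{0,\max_ux_{u\theta}-\Delta\}$. So with probability at least $1-e^{-3}$, the value $y_{\hat\theta}$ is within $3/\alpha$ of its left endpoint. In that case,
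$$y_{\hat\theta}\le3/\alpha\qquad\text{or}\qquad\xi_{u\hat\theta}\ge\Delta-3/\alpha\ \text{ for some }u.$$

If block $u$ is given fresh noise, the output becomes independent of $\xi_u$. Privacy therefore gives
$$\mathbb P\big(\xi_{u\hat\theta}\ge\Delta-3/\alpha\big)\le\frac{3e^2}{\alpha\Delta}+\delta'\le\frac{0.09}b.$$
Hence $\mathbb P(y_{\hat\theta}\le3/\alpha)\ge0.86$.

**A good hypothesis exists.** We have $\mathbb P(y_\theta\ge w/2)=1/(1+e^{\alpha w/2})\ge1/(1+\sqrt K)$. Thus
$$\mathbb P\big(\max_\theta y_\theta<w/2\big)\le e^{-K/(1+\sqrt K)}\le0.34.$$

With probability at least $1/2$, the excess risk is therefore at least $w/2-3/\alpha$. It follows that
$$\mathfrak M^{\mathsf{disc}}\ge\frac14\min\Big\{\frac12,\ \frac{\Delta L}{500N}\Big\}-\frac\Delta{100}.$$
Averaging this bound with (18) completes the proof. ∎
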